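\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theo}{Theorem}

\newcommand{\xf}{\bm{X}^{(1)}}
\newcommand{\xs}{\bm{X}^{(2)}}
\newcommand{\mf}[1]{m_{#1}^{(1)}}
\newcommand{\ms}[1]{m_{#1}^{(2)}}
\newcommand{\mfe}[1]{\hat{m}_{#1}^{(1)}}
\newcommand{\mse}[1]{\hat{m}_{#1}^{(2)}}

\title{A leave-one-out proof of the bias bound in Sheena's resemblance criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena's criterion compares a model with an unknown mother distribution through the Hellinger distance between two samples, counted in $p'+1$ bins that are cut at quantiles of the model sample. The main theorem behind it bounds the downward bias of this estimator by $\sqrt{8p'/n_2}+o(n_1^{-1})+o(n_2^{-1/2})$, where $n_1$ and $n_2$ are the sizes of the mother and model samples.

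We give a short proof based on one observation: deleting a sample point from the interior of a bin does not move the bin. Apart from this, only the Jensen and Cauchy--Schwarz inequalities are used. No limit theorem, asymptotic expansion or distribution theory of order statistics is needed.

The proof also gives a stronger result. The bound holds for finite samples, does not involve $n_1$, and has the smaller leading term $2\sqrt{p'/n_2}$.
\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62G30, Secondary 62G05

\section{Introduction}
Suppose that a model distribution $Q$ on $\mathbb{R}^k$ has been built to imitate an unknown ``mother distribution'' $P$, and that we can see them only through two independent i.i.d.\ samples,
\[
\xf \triangleq \{\xf_1,\ldots,\xf_{n_1}\} \text{ from } P,\qquad
\xs \triangleq \{\xs_1,\ldots,\xs_{n_2}\} \text{ from } Q.
\]
Sheena \cite{Sheena} proposed to cut the space into $p'+1$ bins at order statistics of $\xs$ and to compare the distributions on these bins by the Hellinger distance $D$. Let $\mf{},\ms{}$ be the true bin probabilities and $\mfe{},\mse{}$ their estimators. The main result of that paper (Theorem 4 of \cite{Sheena}) is
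\begin{equation}
\label{original}
ED[\mf{}:\ms{}] \leq ED[\mfe{}:\mse{}] + \sqrt{\frac{8p'}{n_2}} + o(n_1^{-1}) + o(n_2^{-1/2}).
\end{equation}

The proof in \cite{Sheena}, which is the only one known to us, splits $D[\mf{}:\ms{}]$ into six terms and uses an expansion in $n_1$. It then invokes an asymptotic formula for the risk of the partition (Theorem 3 of \cite{Sheena}). Most of the work lies in that formula. Each bin probability is factored into conditional probabilities, each factor is expanded in normalized uniform order statistics, and the squares, cross terms and remainders are evaluated separately.

We prove \eqref{original} without the risk formula, in three steps.
\begin{enumerate}
\item Let $u_j$ be the fraction of $\xs$ in the \emph{interior} of the $j$th bin. Deleting one sample point shows that $E[u_j/\ms{j}]\leq 1$, whatever the depth of the partition.
\item There are $p'$ cuts, so at most $p'$ points of $\xs$ are not interior points. With the first step, this bounds the mean of a $\chi^2$-type sum by $p'/n_2+O(n_2^{-2})$.
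\item The concavity of the square root disposes of the mother sample and bounds the bias in terms of that sum.
\end{enumerate}

Let us mention the related works. The exact law of the probability content of a block cut out by order statistics goes back to Wald \cite{Wald} and Tukey \cite{Tukey}. Walther and Zhao \cite{WZ} show that the cells of a $k$-d tree have beta distributed contents when each cutting point is removed from the sample; for such cells, our first step follows from their result. In the partition of \cite{Sheena}, the cutting points stay in the sample and take part in later cuts. The number of interior points is then random, and the beta law does not apply as it stands. Our argument needs no correction for this. The risk of the partition for $k=1$ is studied in Sheena \cite{Sheena1d}. Luo and Mehrotra \cite{LM} give convergence rates for divergence estimators on similar partitions, under regularity conditions on the densities.

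The deletion device is not new. It is the idea of Efron's identity for convex hulls \cite{Efron}, of its extension to higher moments by Buchta \cite{Buchta}, and of the sampling lemma of G\"artner and Welzl \cite{GW}. Baldin and Rei{\ss} \cite{BR} use the number of interior points for unbiased volume estimation. For recent developments, see Chatterjee, Diaconis and Holmes \cite{CDH} and Last and Molchanov \cite{LastM}. What we add is that one such relation, for the reciprocal of the content, is enough for \eqref{original}.

Section \ref{dive} recalls the divergences, and Section \ref{dis} describes the bins. Section \ref{one} carries out the first two steps (Theorem \ref{loo}), and Section \ref{two} the third (Theorem \ref{main}). Section \ref{crit} states the consequence for the criterion. As a supplement, the Appendix gives short proofs of the Bayes error bound of \cite{Sheena} and, under a growth condition, of the risk formula (Theorems \ref{bayes} and \ref{risk}). Neither is used in the proof of \eqref{original}.

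\section{$f$-Divergence}
\label{dive}
Let $f$ be convex on $(0,\infty)$ with $f(1)=f'(1)=0$ and $f''(1)=1$. For densities $g_1,g_2$ with respect to a measure $\mu$, and for probability vectors $a,b$, put
\[
D_f[g_1\,|\,g_2] \triangleq \int g_1 f(g_2/g_1)\,d\mu,\qquad
D_f[a:b] \triangleq \sum_j a_j f(b_j/a_j),
\]
where terms with a zero are defined by limits as usual. With the normalization of \cite{Sheena}, the Hellinger distance is the case $f(x)=2(1-\sqrt{x})^2$:
\begin{equation}
\label{hell}
D[a:b] \triangleq 2\sum_j\bigl(\sqrt{a_j}-\sqrt{b_j}\bigr)^2 = 4-4\sum_j\sqrt{a_jb_j}.
\end{equation}
The main theorem needs nothing from this section except \eqref{hell}.

The size of a divergence can be read through the Bayes error rate $Er[g_1\,|\,g_2]\triangleq\frac12\int\min(g_1,g_2)\,d\mu$. For $0<x\leq 2t<1$, let
\[
\phi(x,t)\triangleq xf\Bigl(1+\frac{1-2t}{x}\Bigr)+(1-x)f\Bigl(1-\frac{1-2t}{1-x}\Bigr).
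\]
Let $\delta>0$, and let $\Delta_*\geq1$ solve $f(\Delta)/\Delta+(1-1/\Delta)f(0)=\delta$. (Put $\Delta_*=1$ if $f(0)=\infty$.)

\begin{theo}[Theorem 1 of \cite{Sheena}]
\label{bayes}
The inequality $D_f[g_1\,|\,g_2]<\delta$ implies
\[
Er[g_1\,|\,g_2]\geq\min\Bigl(\frac{1}{2\Delta_*},\ \inf\{t \mid \phi(x,t)=\delta,\ 0<x<2t<1\}\Bigr).
\]
\end{theo}
\begin{proof}
See Section \ref{pf_bayes}.
\end{proof}

\section{Discretization Method}
\label{dis}
Let $\bm{X}_1,\ldots,\bm{X}_n$ be an i.i.d.\ sample from $Q$. As in \cite{Sheena}, the distribution to be discretized is continuous. We need only that the one-dimensional marginals of $Q$ have no atoms. Then, almost surely, there are no ties in any coordinate.

\subsection{Moving Regions}
Fix a depth $l$ with $1\leq l\leq k$, and start from the region $\mathbb{R}^k$ with weight one. The ``moving region method'' of \cite{Sheena} performs the following step for $i=1,\ldots,l$.

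\medskip\noindent
-- $i$th Step --\\
Each current region $B$ receives $p_B$ cuts, where $p_B$ is chosen in advance and may depend on the position of $B$ in the recursion. Let $n(B)$ be the number of sample points in $B$, and put
\[
r_h\triangleq\lfloor n(B)h/(p_B+1)\rfloor,\qquad h=0,\ldots,p_B+1.
\]
For $1\leq h\leq p_B$, let $\xi_h$ be the $r_h$th smallest $i$th coordinate of these points, and call the point that supplies it a cutting point. With $\xi_0=-\infty$ and $\xi_{p_B+1}=\infty$, replace $B$ by the regions
\[
\{x\in B \mid \xi_h<x_i\leq\xi_{h+1}\},\qquad h=0,\ldots,p_B,
\]
and divide the weight of $B$ equally among them.

\medskip
The final regions are the bins $A_0,\ldots,A_{p'}$. Their weights $w_0,\ldots,w_{p'}$ are nonrandom and sum to one. (In \cite{Sheena} the outer endpoints are those of the support rather than $\pm\infty$, which changes no probability.) We assume throughout that
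\begin{equation}
\label{size}
n\min_j w_j>2l,
\end{equation}
which holds for all large $n$.

The $h$th part of $B$ contains $r_{h+1}-r_h$ points, and this number is within one of $n(B)/(p_B+1)$. Hence the number of points in any region is nonrandom and is within $l$ of $n$ times its weight. By \eqref{size} it is at least two, so every step is well defined.

\subsection{Interior Points}
Writing $A^\circ$ for the interior of $A$, define
\[
q_j\triangleq Q(A_j),\qquad u_j\triangleq\frac{\#\{\tau\mid\bm{X}_\tau\in A_j^\circ\}}{n},\qquad
M\triangleq\sum_j\frac1{w_j},\qquad \eta\triangleq\frac{2l\sqrt{M}}{n}.
\]
A sample point in $A_j\setminus A_j^\circ$ is the cutting point of one of the at most $l$ upper faces of $A_j$. Thus $|u_j-w_j|\leq 2l/n$, and in particular $u_j>0$. Each cut adds one region, so there are $p'$ cuts in all. Therefore
\begin{equation}
\label{count}
\sum_j u_j\geq1-\frac{p'}{n},\qquad
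\sum_j\bigl(\sqrt{u_j}-\sqrt{w_j}\bigr)^2\leq\sum_j\frac{(u_j-w_j)^2}{w_j}\leq\eta^2.
\end{equation}

Now fix $j$. The bin $A_j$ is obtained by trimming the sample as follows, with certain nonrandom integers $s_i,t_i\geq0$.
\begin{quote}
For $i=1,\ldots,l$, discard the $s_i$ lowest and the $t_i$ highest of the remaining points in the $i$th coordinate. If $s_i>0$, require $x_i$ to exceed the $i$th coordinates of the $s_i$ low points. If $t_i>0$, require $x_i$ to be at most the largest $i$th coordinate kept at this step.
\end{quote}
The rule discards $d\triangleq n-n(A_j)\leq n-2$ points. Keeping the same $s_i$ and $t_i$, we can apply it to any finite set $S$ of more than $d$ points without ties. Let $R(S)$ be the rectangle of all $x$ that meet the requirements. Then, for $\#S\geq d+2$,
\begin{equation}
\label{delete}
y\in S\cap R(S)^\circ\quad\Longrightarrow\quad R(S\setminus\{y\})=R(S).
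\end{equation}
Indeed, such a point $y$ is never discarded and never supplies an endpoint. Without it, each step discards the same points and finds the same endpoints.

\section{One Sample Problem}
\label{one}
We compare $q_j$ with the geometric mean $c_j\triangleq\sqrt{u_jw_j}$. The reason for this choice is that $c_j^2/q_j$ is a nonrandom multiple of $u_j/q_j$.

\begin{theo}
\label{loo}
For each $j$, we have $q_j>0$ almost surely and $E[u_j/q_j]\leq1$. Moreover,
\begin{equation}
\label{chi}
E\Bigl[\sum_j\frac{(c_j-q_j)^2}{q_j}\Bigr]\leq\frac{p'}{n}+\eta^2.
\end{equation}
\end{theo}
\begin{proof}
We have $A_j=R(\{\bm{X}_1,\ldots,\bm{X}_n\})$. Put $A'\triangleq R(\{\bm{X}_1,\ldots,\bm{X}_{n-1}\})$. With the conventions $0/0=0$ and $1/0=\infty$,
\[
E\Bigl[\frac{u_j}{q_j}\Bigr]
=E\Bigl[\frac{\bm{1}\{\bm{X}_n\in A_j^\circ\}}{Q(A_j)}\Bigr]
\leq E\Bigl[\frac{\bm{1}\{\bm{X}_n\in A'\}}{Q(A')}\Bigr]\leq1.
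\]
The equality holds by symmetry, the first inequality by \eqref{delete}, and the second because $\bm{X}_n$ is independent of $A'$. Since $u_j>0$, it follows that $q_j>0$ almost surely.

Expanding the squares and using $\sum_jq_j=\sum_jw_j=1$, we get
\[
\sum_j\frac{(c_j-q_j)^2}{q_j}
=\sum_jw_j\frac{u_j}{q_j}-\sum_ju_j+\sum_j\bigl(\sqrt{u_j}-\sqrt{w_j}\bigr)^2.
\]
The first sum on the right has expectation at most one, and \eqref{count} bounds the other two. This gives \eqref{chi}.
\end{proof}

Theorem \ref{loo} is all that the next section requires. Repeating the deletion also yields the risk formula of \cite{Sheena}, in a form that covers every $\alpha$-divergence.

\begin{theo}
\label{risk}
If $f(x)\leq C(x^\rho+x^{-\rho})$ on $(0,\infty)$ for some $C$ and some positive integer $\rho$, then
\[
E\bigl[D_f[w:q]\bigr]=\frac{p'}{2n}+o(n^{-1}).
\]
\end{theo}
\begin{proof}
See Section \ref{pf_risk}, where the growth condition is also discussed.
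\end{proof}

\section{Two Sample Problem}
\label{two}
Build the bins from $\xs$, so that $n=n_2$. The true bin probabilities and their estimators in \cite{Sheena} are
\[
\mf{j}\triangleq P(A_j),\qquad \ms{j}\triangleq q_j,\qquad
\mfe{j}\triangleq\frac{\#\{\tau\mid\xf_\tau\in A_j\}}{n_1},\qquad \mse{j}\triangleq w_j.
\]
We write $ED$ for the expectation of $D$ over both samples.

\begin{theo}
\label{main}
Let $P$ be arbitrary, and let $Q$ have atomless marginals. For all $n_1\geq1$ and $n_2>2l/\min_jw_j$,
\begin{equation}
\label{bound}
ED[\mf{}:\ms{}]\leq ED[\mfe{}:\mse{}]+2\sqrt{\frac{p'}{n_2}}+\frac{12\,l\sqrt{M}}{n_2}.
\end{equation}
In particular, \eqref{original} holds.
\end{theo}
\begin{proof}
Given $\xs$, the frequency $\mfe{j}$ has mean $\mf{j}$. By Jensen's inequality, its square root has conditional mean at most $\sqrt{\mf{j}}$. Hence \eqref{hell} gives
\begin{equation}
\label{jensen}
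ED[\mf{}:\ms{}]-ED[\mfe{}:\mse{}]\leq4E\Bigl[\sum_j\sqrt{\mf{j}}\,\bigl(\sqrt{w_j}-\sqrt{q_j}\bigr)\Bigr].
\end{equation}
Since $c_j$ lies between $u_j$ and $w_j$, and the square root lies below its tangent at $q_j$,
\[
\sqrt{w_j}-\sqrt{q_j}
=\bigl(\sqrt{w_j}-\sqrt{c_j}\bigr)+\bigl(\sqrt{c_j}-\sqrt{q_j}\bigr)
\leq\bigl|\sqrt{w_j}-\sqrt{u_j}\bigr|+\frac{c_j-q_j}{2\sqrt{q_j}}.
\]
Insert this into \eqref{jensen} and apply the Cauchy--Schwarz inequality to each of the two terms, using $\sum_j\mf{j}=1$. By \eqref{count} and \eqref{chi}, the right-hand side of \eqref{jensen} is at most
\[
4\eta+2\Bigl(\frac{p'}{n_2}+\eta^2\Bigr)^{1/2}\leq2\sqrt{\frac{p'}{n_2}}+6\eta.
\]
This is \eqref{bound}. As $2<\sqrt8$, and $l$ and $M$ do not depend on the sample sizes, \eqref{original} follows.
\end{proof}

The bound \eqref{bound} is uniform in $P$, $Q$ and $n_1$. If in addition $p'n_2\geq210\,l^2M$, its last term is at most $(\sqrt8-2)\sqrt{p'/n_2}$. In that case \eqref{original} holds with both remainder terms deleted.

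\section{Consequence for the Criterion for Closeness}
\label{crit}
Let $\beta$ be the sum of the last two terms in \eqref{bound}. The classical comparison of the total variation and Hellinger distances, which is again the Cauchy--Schwarz inequality, gives
\[
\frac12-Er[\mf{}\,|\,\ms{}]=\frac14\sum_j\bigl|\mf{j}-\ms{j}\bigr|\leq\sqrt{D[\mf{}:\ms{}]/8}.
\]
By Theorem \ref{main} and Jensen's inequality, for $\epsilon>0$,
\[
ED[\mfe{}:\mse{}]+\beta<8\epsilon^2\quad\Longrightarrow\quad
E\bigl[Er[\mf{}\,|\,\ms{}]\bigr]>\frac12-\epsilon.
\]
Here $8\epsilon^2$ is the threshold of \cite{Sheena}, and $\beta$ takes the place of the correction $\sqrt{8p'/n_2}$. In the first simulation of \cite{Sheena}, $l=3$, $p'=63$, $M=64^2$ and $n_2=10^7$, and the correction falls from about $0.0071$ to about $0.0053$. Like \eqref{original}, this statement concerns expectations and the discretized distributions. It is not a confidence statement for one observed value of $D[\mfe{}:\mse{}]$.

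\section{Appendix}
\subsection{Proof of Theorem \ref{bayes}}
\label{pf_bayes}
We use the standard reduction to two cells. Replacing $g_1$ by $(1-\theta)g_1+\theta g_2$ does not increase $D_f$, by convexity. Letting $\theta\downarrow0$ at the end, we may therefore assume that $g_1>0$ wherever $g_2>0$.

Let $t_0\triangleq Er[g_1\,|\,g_2]$. The case $t_0=1/2$ is trivial, so let $t_0<1/2$. Put $T\triangleq\{g_2>g_1\}$ and $x\triangleq\int_Tg_1\,d\mu>0$. Then $\int_Tg_2\,d\mu=x+1-2t_0$, whence $x\leq2t_0$. Jensen's inequality on $T$ and on its complement gives
\[
\phi(x,t_0)\leq D_f[g_1\,|\,g_2]<\delta.
\]
Let $\psi(x)\triangleq xf(1/x)+(1-x)f(0)$, which equals $\phi(x,x/2)$. If $\psi(x)>\delta$, then by continuity $\phi(x,t)=\delta$ for some $t\in(x/2,t_0)$, and the claim follows. If $\psi(x)\leq\delta$, then $f(0)<\infty$. The function $\psi$ is convex with $\psi(1)=0$ and $\psi(1/\Delta_*)=\delta$, so it exceeds $\delta$ on $(0,1/\Delta_*)$. Hence $t_0\geq x/2\geq1/(2\Delta_*)$. \qed

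\subsection{Proof of Theorem \ref{risk}}
\label{pf_risk}
We first derive a moment identity of the type in Buchta \cite{Buchta}. Fix $j$ and the rule $R$ for the sample size $n$, and extend the sample to an infinite i.i.d.\ sequence. Let $R_\nu\triangleq R(\{\bm{X}_1,\ldots,\bm{X}_\nu\})$ and $V_\nu\triangleq Q(R_\nu)=Q(R_\nu^\circ)$. Let $N_\nu$ count the points among the first $\nu$ that lie in $R_\nu^\circ$. Below, the integers $r$ and $\nu-n$ are bounded and $n$ is large. Thus $N_\nu=nw_j+O(1)$, all factorials are defined, and $V_\nu>0$ almost surely as in Theorem \ref{loo}. All $O$-terms have nonrandom bounds.

Adding a point of $R_\nu^\circ$ changes neither the discarded points nor the endpoints. Together with \eqref{delete}, this shows that the events $\bm{X}_{\nu+1}\in R_\nu^\circ$ and $\bm{X}_{\nu+1}\in R_{\nu+1}^\circ$ coincide, and that $R_{\nu+1}=R_\nu$ on them. By symmetry and independence, for every measurable $g\geq0$,
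\[
E\bigl[V_\nu\,g(V_\nu,N_\nu+1)\bigr]=E\Bigl[\frac{N_{\nu+1}}{\nu+1}\,g(V_{\nu+1},N_{\nu+1})\Bigr].
\]
Put
\[
G(\nu,r)\triangleq E\Bigl[V_\nu^r\,\frac{(\nu+r)!}{\nu!}\,\frac{N_\nu!}{(N_\nu+r)!}\Bigr],\qquad
g(v,N)\triangleq v^{r-1}\frac{(\nu+r)!}{\nu!}\,\frac{(N-1)!}{(N+r-1)!}.
\]
The identity becomes $G(\nu,r)=G(\nu+1,r-1)$. Hence $G(n,r)=G(n+r,0)=1$ for each fixed integer $r$ of either sign.

Let $Y\triangleq q_j/u_j=nV_n/N_n$ and $\kappa\triangleq1/w_j-1$. Since
\[
\frac{(N+r)!}{N!}=N^r\Bigl(1+\frac{r(r+1)}{2N}+O(N^{-2})\Bigr),
\]
the equation $G(n,r)=1$ gives
\[
E[Y^r]=1+\frac{r(r+1)\kappa}{2n}+O(n^{-2}).
\]
The main part is quadratic in $r$. Second and fourth differences in $r$ therefore yield
\[
E[(Y-1)^2]=\frac{\kappa}{n}+O(n^{-2}),\qquad E[Y^r(Y-1)^4]=O(n^{-2}).
\]
For $Z\triangleq q_j/w_j=(1+O(n^{-1}))Y$, we have $Z-1=Y-1+O(n^{-1})Y$, and so
\[
E[(Z-1)^2]=\frac{\kappa}{n}+O(n^{-3/2}),\qquad E[Z^r(Z-1)^4]=O(n^{-2}).
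\]
By Taylor's formula near $x=1$ and the growth condition elsewhere, for each $\epsilon>0$ there is $C_\epsilon$ such that
\[
\bigl|f(x)-\tfrac12(x-1)^2\bigr|\leq\epsilon(x-1)^2+C_\epsilon(x^\rho+x^{-\rho})(x-1)^4,\qquad x>0.
\]
Thus $w_jE[f(Z)]=(1-w_j)/(2n)+o(n^{-1})$. Summing over the $p'+1$ bins completes the proof. \qed

\medskip
Theorem 3 of \cite{Sheena} assumes instead that $f^{(3)}$ is bounded on each $[\epsilon,\infty)$. This implies our growth condition at infinity but places no restriction at zero, where some restriction is necessary. For example, $f(x)=(e^{1/x}+ex-2e)/(3e)$ satisfies that assumption, yet its risk is infinite for $k=1$ and $p'\geq1$, because $q_j$ then has a beta distribution. This point does not affect the Hellinger distance.

\end{document}
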